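\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\Bu}{\mathbf{u}}
\newcommand{\Bv}{\mathbf{v}}
\newcommand{\Bz}{\mathbf{z}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BD}{\mathbf{D}}
\newcommand{\BU}{\mathbf{U}}
\newcommand{\BV}{\mathbf{V}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fn}{\mathfrak{n}}
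\newcommand{\norm}[1]{\|#1\|}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{$\mathcal H$-matrix approximability of inverses of stable Maxwell FEM matrices in polyhedral media of arbitrary contrast and shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the block ranks of the inverse of the lowest order edge element matrix for the time-harmonic Maxwell equations depend on the materials and the geometry. The medium consists of polyhedral pieces and perfect conductors. The mesh is fitted and shape regular, and it either is quasi-uniform or resolves the local wavelength and skin depth. Given a lower bound for the inf-sup constant in the energy norm, an admissible block of size $R$ of the diagonally scaled inverse is approximated to accuracy $e^{-L}$, $L\ge1$, with rank
$$
O\bigl(L^2+L\cdot\mathrm{area}/R^2+\mathrm{length}/R\bigr).
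$$
Here, area and length are those of the nearby interfaces and of their edges. The constant is independent of the jumps of permeability, permittivity and conductivity, of the topology, and of angles and gap widths. All three terms are sharp. Each eigenvalue that spoils the inf-sup bound costs at most one additional rank, if the error is measured relative to the norm of the solution operator.
\end{abstract}

\section{Introduction}
The devices simulated with N\'ed\'elec's edge elements \cite{Monk} are rarely homogeneous. A circuit board or a transformer contains materials whose parameters differ by many orders of magnitude, together with thin layers, narrow gaps and many conductors. Such features can slow down established iterative solvers; see \cite{BDNT} for the effect of holes. They are a main reason for turning to approximate direct solvers based on $\CH$-matrices \cite{Hackbusch,Boerm}, which need no analytic knowledge of the medium. The cost of these solvers is governed by the ranks of the off-diagonal blocks of the inverse. One therefore wants to know which features of a device these ranks depend on.

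For scalar elliptic problems in three dimensions, rank $O(L^4)$ for accuracy $e^{-L}$ was obtained in \cite{BH}, and by a fully discrete argument in \cite{FMP15}. The magnetostatic operator was treated in \cite{BO}. Faustmann, Melenk and Parvizi \cite{FMP22}, whose work is our starting point, proved rank $O(L^4\ln^4L)$ for the inverse of the time-harmonic Maxwell matrix. They assume constant coefficients, a simply connected polyhedron, and a quasi-uniform mesh with an additional topological property. Ma \cite{Ma} lowered the exponent to $3$ for a class of problems with rough coefficients that includes Maxwell's equations. Ma and Zhang \cite{MZ} covered edge elements for the definite problem in general topologies and observed that the local singular values reflect the topology. For scalar problems, the optimal exponent $2$ was recently reached by Jin \cite{Jin} and by Hauck, Ma and Peterseim \cite{HMP}; the rank bound of \cite{HMP} is proportional to the contrast. Bebendorf \cite{Beb} studied contrast-independent approximation of scalar problems in a flux norm.

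The bounds for Maxwell's equations rest on three-dimensional Helmholtz or regular decompositions, which compensate for the lack of compactness of $\mathbf H(\operatorname{curl})$ in $\mathbf L^2$. Their constants therefore depend on the domain and on the range of the coefficients. We show that, at a given level of stability, the jumps of the coefficients do not matter at all, and the geometry matters only through two numbers: the area of the interfaces and the length of their edges (Theorem~\ref{th:main}). The three coefficients may jump independently, for instance in checkerboard patterns, and the domain need not be Lipschitz. The resulting rank bound is attained (Theorem~\ref{th:sharp}). In the setting of \cite{FMP22}, it gives rank $O(L^2)$ without the topological assumptions. As in that paper, our results concern the existence of approximations and not their computation.

The proof uses no three-dimensional decomposition. The energy of a solution inside a cube is controlled by its flux through the surface, so it suffices to decompose the field on that surface. In two dimensions, this can be done triangle by triangle with constants that do not depend on the shape of the triangle, and hence without ever comparing two materials. From the surface decomposition we construct a discrete cut-off of the solution. It yields a differential inequality for the energy that takes the place of the Caccioppoli inequality. Two ingredients are borrowed. Differential inequalities of this kind go back to Toupin's proof of Saint-Venant's principle \cite{Toupin}; see \cite{BD} for a scalar finite element version. To integrate ours, we use the determinant argument of Li and Wang \cite{LW}, which was brought to approximation problems in \cite{Jin,HMP}. Indefinite problems are then reached by a complex shift and subharmonicity.

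Section~\ref{sec:main} describes the setting and states the results. Section~\ref{sec:dec} contains the surface decomposition and the discrete cut-off. In Section~\ref{sec:low}, we approximate local discrete solutions from spaces of low dimension. The main theorems are proved in Section~\ref{sec:proof}.

\medskip
On notation: $Q(x,\rho):=x+(-\rho,\rho)^3$. A box $B_R$ is such a cube with side length $R$, and $B_{cR}$ is the concentric box with side length $cR$. We write $|\cdot|$ for the cardinality, length, area or volume of a set, according to its dimension. The constants hidden in $\lesssim$ and $\sim$ depend only on the mesh parameter $\gamma$ and the separation parameters $\eta$, $\zeta$ introduced below.

\section{Main results}\label{sec:main}
\subsection{Model problem}
On a bounded open polyhedral set $\Omega\subset\R^3$, we consider
\begin{equation}\label{eq:pde}
\boldsymbol{\mathcal L}\mathbf E:=\nabla\times(\nu\nabla\times\mathbf E)-\kappa\mathbf E=\mathbf F\quad\text{in }\Omega,\qquad \mathbf n\times\mathbf E=0\quad\text{on }\partial\Omega .
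\end{equation}
For a medium with permeability $\mu$, permittivity $\varepsilon$ and conductivity $\sigma$ at frequency $\omega$, one has $\nu=\mu^{-1}$ and $\kappa=\omega^2\varepsilon+i\omega\sigma$. We admit any $\nu,\kappa\in L^\infty(\Omega;\C^{3\times3})$. Their sizes are described by two positive, piecewise constant \emph{weights} $\alpha$, $\beta$ with
$$
\norm{\nu(x)}_2\le\alpha(x),\qquad\norm{\kappa(x)}_2\le\beta(x)\qquad\text{for a.e.\ }x\in\Omega .
$$
The jumps of the weights are arbitrary. The sesquilinear form and the energy norm are
$$
a(\Bu,\Bv):=\int_\Omega(\nu\nabla\times\Bu)\cdot\nabla\times\overline\Bv-(\kappa\Bu)\cdot\overline\Bv,\qquad
\en{\Bu}^2:=\int_\Omega\alpha|\nabla\times\Bu|^2+\beta|\Bu|^2 .
$$
The energy inner product is denoted by $(\cdot,\cdot)$, and a subscript $T$ restricts the integration to $T$. Note that $|a_T(\Bu,\Bv)|\le\en{\Bu}_T\en{\Bv}_T$.

\subsection{Discretization by edge elements}
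Let $\T_h$ be a finite conforming mesh of open tetrahedra $T\subset\Omega$ whose closures cover $\overline\Omega$. We assume that $\partial\Omega$ is a union of closed faces and that $\alpha$, $\beta$ have constant values $\alpha_T$, $\beta_T$ on each element. Conducting screens of zero thickness are allowed. Put $h_T:=\operatorname{diam}T$ and $h:=\max h_T$.

\begin{assumption}\label{as:mesh}
There is $\gamma\ge1$ such that, for all $T\in\T_h$,
\begin{enumerate}[(i)]
\item $h_T\le\gamma|T|^{1/3}$, and $h_T\le\gamma h_{T'}$ whenever $T'$ shares a vertex with $T$;
\item $\beta_Th_T^2\le\gamma\alpha_T$.
\end{enumerate}
\end{assumption}

Condition (i) is shape regularity and permits graded meshes. Condition (ii) says that the elements are not much larger than the local wavelength or skin depth. It can be dropped for quasi-uniform meshes, see Remark~\ref{rem:qu}.

Let $\Psi_e$ be the lowest order N\'ed\'elec basis function of the oriented edge $e$, normalized by $\int_e\Psi_e=1$. Integrals of vector fields over oriented curves are always those of the tangential component. The functions $\Psi_e$ with $e\not\subset\partial\Omega$ are numbered $\Psi_1,\dots,\Psi_N$ and span the space $\BX_h$. The stiffness matrix and the diagonal of the weighted mass matrix are
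$$
\BA_{ij}:=a(\Psi_j,\Psi_i),\qquad\BD:=\operatorname{diag}\Bigl(\int_\Omega\beta|\Psi_i|^2\Bigr)_{i=1}^N .
$$

\begin{definition}[stability parameters]\label{def:stab}
Define $\mathcal A\colon\BX_h\to\BX_h$ by $(\mathcal A\Bu,\Bv)=a(\Bu,\Bv)$. Its singular values with respect to the energy norm lie in $[0,1]$. The smallest one, $\theta_0$, is the discrete inf-sup constant. For $\theta\in(0,1]$, let $\fn(\theta)$ be the number of singular values less than $\theta$. In particular, $\fn(\theta)=0$ for $\theta\le\theta_0$.
\end{definition}

\begin{remark}\label{rem:theta}
Let $\mu,\varepsilon,\sigma$ be piecewise constant scalars, $\alpha=\mu^{-1}$ and $\beta=\omega^2\varepsilon+\omega\sigma$.
\begin{enumerate}[(a)]
\item For eddy currents ($\varepsilon=0$, $\sigma>0$), we have $\theta_0\ge1/\sqrt2$. For the definite problem of implicit time stepping ($\kappa=-\beta$), we have $\theta_0=1$.
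\item If $\sigma\ge d\,\omega\varepsilon$ everywhere for some $d>0$, then $\theta_0\ge d/(2+3d)$. Indeed, $\int\beta|\Bu|^2\le(1+1/d)|\operatorname{Im}a(\Bu,\Bu)|$ and $\en{\Bu}^2\le\operatorname{Re}a(\Bu,\Bu)+2\int\beta|\Bu|^2$.
\item If $\sigma=0$, the singular values are $|\lambda-\omega^2|/(\lambda+\omega^2)$, where $\lambda$ runs through the discrete Maxwell eigenvalues. Hence, $\fn(1/3)$ is the number of eigenvalues in $(\omega^2/2,2\omega^2)$. The kernel of the curl does not contribute.
\end{enumerate}
The bounds in (a) and (b) hold for every contrast and geometry. In (c), the number of resonances depends on the device, and we do not estimate it.
\end{remark}

\begin{remark}\label{rem:qu}
If $h\le\gamma h_T$ for all $T$, then Assumption~\ref{as:mesh}(ii) can be enforced by replacing $\alpha$ with $\alpha+\beta h^2$. By the inverse inequality, the energy norm on $\BX_h$, and thus each singular value of $\mathcal A$, changes by a factor bounded in terms of $\gamma$. The matrices $\BA$, $\BD$ and the sets $\Gamma$, $S$ defined next remain the same.
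\end{remark}

\begin{definition}[interfaces and their edges]\label{def:geo}
The \emph{interface} $\Gamma$ is the union of $\partial\Omega$ and all closed faces across which $\alpha$ or $\beta$ jumps. A mesh edge in $\Gamma$ is \emph{flat} if it belongs to exactly two faces in $\Gamma$, these are coplanar, and either both or neither lie in $\partial\Omega$. The \emph{skeleton} $S$ is the union of the closed edges in $\Gamma$ that are not flat. For a box $B_R$, we set
$$
\fa(B_R):=R^{-2}\operatorname{area}(\Gamma\cap B_{2R}),\qquad\fl(B_R):=R^{-1}\operatorname{length}(S\cap B_{2R}).
$$
\end{definition}

These quantities belong to the device and do not change under mesh refinement.

\subsection{Hierarchical matrices}
We use the standard terminology of \cite{Hackbusch,Boerm}. A \emph{cluster} $\tau$ is a subset of $\mathcal I=\{1,\dots,N\}$. A \emph{bounding box} $B_{R_\tau}$ is a box whose closure contains $\operatorname{supp}\Psi_i$ for all $i\in\tau$.

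\begin{definition}[admissibility, partition, $\CH$-matrices]
Let $\eta>0$. A pair of clusters $(\tau,\sigma)$ is \emph{$\eta$-admissible} if it has bounding boxes with
$$
\min\{\operatorname{diam}B_{R_\tau},\operatorname{diam}B_{R_\sigma}\}\le\eta\operatorname{dist}(B_{R_\tau},B_{R_\sigma}).
$$
The smaller of the two boxes is denoted by $B_{\tau\sigma}$. A \emph{cluster tree} $\mathbb T_{\mathcal I}$ arises from $\mathcal I$ by repeated splitting into two disjoint sons. The \emph{block cluster tree} arises from $(\mathcal I,\mathcal I)$ by replacing a pair with the pairs of its sons until it is admissible or contains a leaf. Its leaves form a partition $P$ of $\mathcal I\times\mathcal I$, and $P_{\rm far}$ is the set of admissible leaves. The \emph{sparsity constant} $C_{\rm sp}$ is the largest number of pairs in the block cluster tree with a common row cluster or a common column cluster. An \emph{$\CH$-matrix with ranks $r_{\tau\sigma}$} is a matrix whose blocks $(\tau,\sigma)\in P_{\rm far}$ have rank at most $r_{\tau\sigma}$.
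\end{definition}

\subsection{Main result}
\begin{theorem}\label{th:main}
Let Assumption~\ref{as:mesh} hold and let $\BA$ be invertible. For every $\theta\in(0,1]$ and $k\in\mathbb N$, there is an $\CH$-matrix $\mathbf B_{\CH}$ with ranks
\begin{equation}\label{eq:rank}
r_{\tau\sigma}\le C_{\dim}\bigl(k^2+\fa(B_{\tau\sigma})\,k+\fl(B_{\tau\sigma})\bigr)+\fn(\theta)
\end{equation}
such that
\begin{equation}\label{eq:error}
\norm{\BD^{1/2}(\BA^{-1}-\mathbf B_{\CH})\BD^{1/2}}_2\le C_{\rm apx}C_{\rm sp}\operatorname{depth}(\mathbb T_{\mathcal I})\,\theta_0^{-1}e^{-b\theta k}.
\end{equation}
The constants $C_{\dim},C_{\rm apx},b>0$ depend only on $\gamma$ and $\eta$.
\end{theorem}

The factor $\theta_0^{-1}$ is the norm of $\mathcal A^{-1}$. The choice $\theta=\theta_0$ removes the last term in \eqref{eq:rank}.

\begin{corollary}\label{cor:m}
In the setting of Theorem~\ref{th:main}, let $\Gamma$ be a simplicial complex of $m$ flat triangles of arbitrary shapes and sizes, with $\partial\Omega$ a subcomplex. For every $L\ge1$, the bound \eqref{eq:error} holds with $e^{-L}$ in place of $e^{-b\theta k}$ and with ranks
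$$
r_{\tau\sigma}\lesssim(L/\theta_0)^2+mL/\theta_0 .
$$
In particular, for the problems of Remark~\ref{rem:theta}(a), ranks $r_{\tau\sigma}\lesssim L^2+mL$ suffice, uniformly in the values of the coefficients.
\end{corollary}

\begin{proof}
The skeleton lies in the sides of the triangles, so $\fa(B)+\fl(B)\lesssim m$ for every box $B$. Take $\theta=\theta_0$ and $k=\lceil L/(b\theta_0)\rceil$.
\end{proof}

\begin{remark}
Consider a fixed Lipschitz polyhedron, $\nu=1$, a constant $\kappa$ that is not an eigenvalue, and quasi-uniform meshes. Then $\theta_0$ is bounded below for small $h$, see \cite[Sec.~5]{Hiptmair}, and $\BD_{ii}\sim|\kappa|h$. With block rank $r$, we obtain
$\norm{\BA^{-1}-\mathbf B_\CH}_2\le CC_{\rm sp}\operatorname{depth}(\mathbb T_{\mathcal I})h^{-1}e^{-c\sqrt r}$, where $C,c$ depend on $\Omega,\kappa,\gamma,\eta$. This is the estimate of \cite{FMP22} with $\sqrt r$ in place of $r^{1/4}/\ln r$.
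\end{remark}

The first three terms in \eqref{eq:rank} count modes that travel through the bulk, along layers, and along wires. None of them can be reduced, and neither can the dependence of the exponent on $\theta$.

\begin{theorem}[sharpness]\label{th:sharp}
There are absolute constants $\gamma,c,C>0$ with the following property. Let $\theta\in(0,1/3]$ and $k,m_1,m_2\in\mathbb N$ with $k\ge1/\theta$. Then there are a Lipschitz polyhedron with
$$
\operatorname{area}(\Gamma)\le Cm_1,\qquad\operatorname{length}(S)\le C(m_1+m_2),
$$
constant coefficients $\nu=\alpha=1$ and $\kappa$ with $\beta=|\kappa|$, and arbitrarily fine quasi-uniform meshes satisfying Assumption~\ref{as:mesh} and $\theta_0\ge\theta$, for which the following holds. For a $1$-admissible pair $(\tau,\sigma)$ with $1\le R_\tau=R_\sigma\le2$, every matrix $\mathbf M$ of rank less than $k^2+m_1k+m_2$ satisfies
$$
\norm{(\BD^{1/2}\BA^{-1}\BD^{1/2})|_{\tau\times\sigma}-\mathbf M}_2\ge c\,\theta^{-1}e^{-C\theta k}.
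$$
For $\theta=1/3$, one may take the real value $\kappa=1/4$ for all $k,m_1,m_2$.
\end{theorem}

\section{Helmholtz-type decompositions on surfaces and a discrete cut-off}\label{sec:dec}
Functions $\Bu\in\BX_h$ are extended by zero. They are piecewise affine with single-valued tangential components. Hence, their integrals along arbitrary segments are defined, and Stokes' theorem holds on every planar convex polygon. We also use the scaling relations
\begin{equation}\label{eq:scaling}
\norm{\Bu}^2_{L^2(T)}\sim h_T\sum_{e\subset\partial T}\Bigl|\int_e\Bu\Bigr|^2,\qquad
\norm{\nabla\times\Bu}^2_{L^2(T)}\sim h_T^{-1}\sum_{f\subset\partial T}\Bigl|\int_{\partial f}\Bu\Bigr|^2,
\end{equation}
where $e$ runs through the edges and $f$ through the faces of $T$, and the inverse estimate
\begin{equation}\label{eq:inverse}
\alpha_T\norm{\nabla\times\Bu}^2_{L^\infty(T)}+\beta_T\norm{\Bu}^2_{L^\infty(T)}\lesssim h_T^{-3}\en{\Bu}_T^2 .
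\end{equation}

\subsection{The decomposition on a triangle}
In the next lemma, it is essential that the potential is bounded by the field alone and the remainder by the curl alone. The two estimates can then be multiplied by unrelated weights.

\begin{lemma}\label{lem:triangle}
Let $K\subset\R^2$ be any triangle of diameter at most $\delta$. Let $\Bu$ be a vector field on $K$ that is affine on the cells of a finite polygonal partition and has continuous tangential components. There is a Lipschitz function $q_K$, depending linearly on $\Bu$, with
$$
\norm{q_K}_{L^2(K)}\le C\delta\norm{\Bu}_{L^2(K)},\qquad\norm{\Bu-\nabla q_K}_{L^2(K)}\le C\delta\norm{\operatorname{curl}\Bu}_{L^2(K)},
$$
where $C$ is an absolute constant. If $\int_{\partial K}\Bu=0$, then the tangential derivative of $q_K$ on $\partial K$ equals the tangential component of $\Bu$.
\end{lemma}

\begin{proof}
Put the barycenter at the origin. Let $\mathbf g\colon\R/\mathbb Z\to\partial K$ run counterclockwise through the sides, each at constant speed in time $1/3$. Then $|\mathbf g|\le\delta$ and $|\mathbf g'|\le3\delta$, and $J:=\det(\mathbf g,\mathbf g')=2|K|$ is constant. In the coordinates $x=s\,\mathbf g(\phi)$, $0<s<1$, we have
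$$
dx=Js\,ds\,d\phi,\qquad|\nabla s|\le3\delta/J,\qquad|\nabla\phi|\le\delta/(Js).
$$
Write $\Bu=u_1\nabla s+u_2\nabla\phi$, so that $u_1=\Bu\cdot\mathbf g$ and $u_2=s\,\Bu\cdot\mathbf g'$. With $f=\operatorname{curl}\Bu$, the identity $\partial_su_2-\partial_\phi u_1=Jsf$ holds in the sense of distributions.

Let $\langle v\rangle$ denote the mean of $v$ with respect to $\phi$. Let $\partial_\phi^{-1}v$ be the periodic primitive of $v-\langle v\rangle$ with mean zero; it satisfies $|\partial_\phi^{-1}v|\le2\langle|v|\rangle$. Define
$$
q_K:=\partial_\phi^{-1}u_2-\int_s^1\langle u_1\rangle\,ds' .
$$
Then $\partial_\phi q_K=u_2-\langle u_2\rangle$ and $\partial_sq_K=u_1+Js\,\partial_\phi^{-1}f$. Since $u_2=O(s)$, we also have $\langle u_2\rangle=J\int_0^ss'\langle f\rangle\,ds'$. Therefore,
$$
\Bu-\nabla q_K=-Js\,(\partial_\phi^{-1}f)\,\nabla s+\langle u_2\rangle\nabla\phi .
$$
The Cauchy--Schwarz inequality gives
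\begin{align*}
|\Bu-\nabla q_K|&\le6\delta\langle|f|\rangle+\delta J^{-1/2}\norm{f}_{L^2(K)},\\
|q_K|&\le6\delta\langle|\Bu|\rangle+\delta\,|\ln s|^{1/2}J^{-1/2}\norm{\Bu}_{L^2(K)} .
\end{align*}
The first line shows that $q_K$ is Lipschitz. Squaring and integrating against $Js\,ds\,d\phi$ proves both estimates. The last claim follows by letting $s\to1$ in the formula for $\partial_\phi q_K$, because $\langle u_2\rangle(1)=\int_{\partial K}\Bu$.
\end{proof}

\subsection{The decomposition on the surface of a cube}
Until the end of Section~\ref{sec:low}, we fix a box $B_R=Q(x_0,R/2)$, a number $\zeta\in(0,1]$ and $k\in\mathbb N$. Set
$$
w:=\zeta R/16,\qquad\delta:=w/k,\qquad I=(t_0,t_1):=(R/2+2w,\,R/2+3w).
$$
For $y\in Q(x_0,w)$ and $t\in I$, the surface $\Sigma:=\partial Q(y,t)$ encloses $B_R$. It lies in $B_{(1+\zeta)R}$, at distance at least $4w$ from the boundary. We divide each face of $\Sigma$ into $\lceil32k/\zeta\rceil^2$ equal squares, whose diameter is then at most $\delta$. The union of their sides is the \emph{grid} $\mathcal G$. Put
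$$
\mathcal V:=\{\text{corners of the squares}\}\cup(\Gamma\cap\mathcal G)\cup(S\cap\Sigma).
$$

Let $\CP_T$ be the union of the closures of all elements that share a vertex with $T$. An element $T$ is \emph{cut} if $\overline T\cap\Sigma\neq\emptyset$. It belongs to the \emph{layer} $\T_{\rm lay}$ if $\CP_T\cap\Sigma\ne\emptyset$. It is \emph{exceptional} if one of the following holds:
\begin{enumerate}[(E1)]
\item $T\in\T_{\rm lay}$ and $h_T>\delta$;
\item $T$ is cut, $h_T\le\delta$, and $\overline T$ meets $S$;
\item $T$ is cut, $h_T\le\delta$, $\overline T$ meets $\Gamma$, and $T$ is within distance $h_T$ of an edge of the cube $Q(y,t)$.
\end{enumerate}
The cut elements that are not exceptional form the set $\T_{\rm reg}$. Let $M(y,t)$ be $|\mathcal V|$ plus the number of exceptional elements. A particular surface may lie badly with respect to the geometry, but the average one does not.

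\begin{lemma}\label{lem:count}
There is $y\in Q(x_0,w)$ such that
$$
\overline M:=\frac1w\int_IM(y,t)\,dt\lesssim k^2+\fa(B_R)\,k+\fl(B_R).
$$
\end{lemma}

\begin{proof}
It suffices to bound the mean of $M$ over $(y,t)\in Q(x_0,w)\times I$. Recall that $w\sim R$, and abbreviate $\fa=\fa(B_R)$, $\fl=\fl(B_R)$.

\textbf{Step 1} (the set $\mathcal V$). There are $\lesssim k^2$ corners. For fixed $y$ and almost every $t$, a mesh edge $e$ meets $\Sigma$ in at most two points. It meets $\Sigma$ only for $t$ in a set of measure at most $|e\cap B_{2R}|$. Thus, the mean of $|S\cap\Sigma|$ is $\lesssim\fl$. For a segment $g$ and a planar set $f$, we have $\int_{\R^3}\#((g+y)\cap f)\,dy\le|g||f|$. The grid has length $\lesssim kR$, so the mean of $|\Gamma\cap\mathcal G|$ is $\lesssim kR\cdot\fa R^2/w^3\lesssim k\fa$.

\textbf{Step 2} (type (E1)). Such an element shares a vertex with a cut element of diameter greater than $\delta/\gamma$. Shrinking the latter towards one of its points on $\Sigma$ shows that it contains a volume $\gtrsim\delta^3$ within distance $\delta$ of $\Sigma$. The $\delta$-neighborhood of $\Sigma$ has volume $\lesssim R^2\delta$, and every element has boundedly many neighbors. Hence, there are $\lesssim k^2$ elements of this type.

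\textbf{Step 3} (types (E2) and (E3)). Suppose that $T$ is of type (E2) for some $(y,t)$. Then a vertex of $T$ is an endpoint of an edge $e\subset S$, and $|e\cap B_{2R}|\gtrsim h_T$ because $h_T\le w$. Each $e$ occurs for boundedly many $T$. The sum of $h_T$ over all such elements is therefore $\lesssim\fl R$. For fixed $y$, the element $T$ is cut only for $t$ in an interval of length at most $h_T$. The mean number of elements of type (E2) is thus $\lesssim\fl$.

In the same way, using a face in $\Gamma$, the sum of $h_T^2$ over all elements that are of type (E3) for some $(y,t)$ is $\lesssim\fa R^2$. For fixed $t$, the distance condition in (E3) confines $y$ to a set of volume $\lesssim Rh_T^2$. The mean number of these elements is thus $\lesssim\fa$.
\end{proof}

We fix this $y$ and write $M(t)=M(y,t)$. We call $t\in I$ \emph{generic} if $M(t)<\infty$ and none of the six planes of $\Sigma$ contains a mesh vertex. Almost every $t$ is generic. The tangential part of $\Bu$ on $\Sigma$ is denoted by $\Bu_\Sigma$.

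\begin{lemma}[surface decomposition]\label{lem:surface}
For generic $t$, there is a subspace $\BY_t\subset\BX_h$ of codimension at most $8M(t)$ with the following properties. Every $\Bu\in\BY_t$ vanishes on the exceptional elements, and $\Bu_\Sigma=\nabla_\Sigma q+\Bz$ with a Lipschitz function $q$ on $\Sigma$ such that
\begin{enumerate}[(i)]
\item $q(x')-q(x)=\int_{[x,x']}\Bu$ for every segment $[x,x']\subset\Gamma\cap\Sigma$;
\item $q=0$ on $\partial\Omega\cap\Sigma$;
\item $\displaystyle\int_{\Sigma\cap\Omega}\alpha|\Bz|^2+\beta|q|^2\lesssim\delta^2\sum_{T\in\T_{\rm lay}}h_T^{-1}\en{\Bu}_T^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point of $(\Gamma\cap\Sigma)\setminus\mathcal V$ lies inside a grid square. It also lies in the relative interior of a mesh face or of a flat edge. Near such a point, $\Gamma\cap\Sigma$ is therefore a straight line, which is either contained in $\partial\Omega$ or disjoint from it. Hence, in each closed square, the grid and $\Gamma\cap\Sigma$ form a planar straight-line graph with vertices in $\mathcal V$. We complete each of these graphs to a triangulation without adding vertices. Together, they form a conforming triangulation of $\Sigma$, which has $2|\mathcal V|-4$ triangles by Euler's formula. The interior of each triangle $K$ avoids $\Gamma$. So either it lies outside $\overline\Omega$, or it lies in $\Omega$ and both weights are constant on it.

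Apply Lemma~\ref{lem:triangle} to $\Bu_\Sigma$ on each $K$. Let $\BY_t$ be defined by these linear conditions: for each $K$, we have $\int_{\partial K}\Bu=0$ and $q_K=0$ at the three vertices; and $\Bu=0$ on each exceptional element. There are four conditions per triangle and six per element, hence at most $8M(t)$ in total.

For $\Bu\in\BY_t$, the restriction of $q_K$ to a side is the primitive of the tangential component of $\Bu$ that vanishes at the endpoints. Thus, the $q_K$ fit together to a Lipschitz function $q$. Property (i) holds because $\Gamma\cap\Sigma$ lies in the sides of the triangles. Property (ii) holds because $\partial\Omega\cap\Sigma$ consists of vertices and of whole sides, on which the tangential component of $\Bu$ vanishes. Finally, multiplying the estimates of Lemma~\ref{lem:triangle} by the weights and summing gives
$$
\int_{\Sigma\cap\Omega}\alpha|\Bz|^2+\beta|q|^2\lesssim\delta^2\int_{\Sigma\cap\Omega}\alpha|\nabla\times\Bu|^2+\beta|\Bu|^2 .
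$$
Now (iii) follows from \eqref{eq:inverse} and $|T\cap\Sigma|\lesssim h_T^2$.
\end{proof}

\subsection{The discrete cut-off}
Let $\chi$ be the indicator function of $Q(y,t)$. Formally, the curl of $\chi\Bu+q\nabla\chi$ is $\chi\nabla\times\Bu+\nabla\chi\times\Bz$. Its surface part thus involves only the small field $\Bz$. We now construct a counterpart of this field in $\BX_h$. This requires local averages that never mix two materials. Let $\CP_T^*$ be the union of the closures of those elements in $\CP_T$ that have the same weights as $T$.

\begin{lemma}\label{lem:local}
There is $c_0\in(0,1/2]$, depending only on $\gamma$, with the following property. Let $\overline T\cap S=\emptyset$, $x\in\overline T$ and $0<\rho\le\rho_T:=c_0h_T$. Let $C_T(x,\rho)$ be the component of $Q(x,\rho)\setminus\Gamma$ that contains $T\cap Q(x,\rho)$. Then
$$
C_T(x,\rho)=Q(x,\rho)\cap H\subset\CP_T^*,
$$
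where $H$ is either $\R^3$ or an open half-space containing $T$. In the second case, $\partial H$ contains a mesh vertex and $\partial H\cap Q(x,\rho)\subset\Gamma$. If $\overline T\cap\Gamma=\emptyset$, then $H=\R^3$. If $x\in\Gamma$, then $x\in\partial H$.
\end{lemma}

\begin{proof}
Choose a vertex $V$ of $T$ whose hat function satisfies $\lambda_V(x)\ge1/4$. If $V\notin\Gamma$, put $H=\R^3$. If $V\in\Gamma$, all edges of $\Gamma$ at $V$ are flat. The trace of $\Gamma$ on a small sphere around $V$ is then a union of disjoint great circles, hence a single great circle. So $\Gamma$ coincides with a plane near $V$, and we let $H$ be the side of this plane that contains $T$.

Near $V$, the set $H$ lies in the same component of $\R^3\setminus\Gamma$ as $T$. Consequently, the elements at $V$ that lie in $H$ have the same weights as $T$, and their cones with apex $V$ tile $\overline H$. Extend $\lambda_V$ affinely from each of these elements to its cone. The extension is continuous on $\overline H$, has Lipschitz constant $\lesssim h_T^{-1}$, and is positive only on the closures of these elements. For small $c_0$, it is positive on $Q(x,\rho_T)\cap\overline H$. A point at which it is positive lies in the relative interior of a mesh simplex with vertex $V$. Such a point belongs to $\Gamma$ if and only if it belongs to $\partial H$, since this is true near $V$. All claims follow.
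\end{proof}

\begin{lemma}[discrete cut-off]\label{lem:cutoff}
Let $t$ be generic and $Q=Q(y,t)$. For every $\Bu\in\BY_t$, there is $\Bv\in\BX_h$, spanned by the $\Psi_e$ with $e\cap Q\ne\emptyset$, such that $\Bv=\Bu$ on all elements with $\overline T\subset Q$ and
\begin{equation}\label{eq:cutoff}
\sum_{T\in\T_{\rm reg}}h_T\en{\Bv}_T^2\lesssim\delta^2\sum_{T\in\T_{\rm lay}}h_T^{-1}\en{\Bu}_T^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $q$ and $\Bz$ from Lemma~\ref{lem:surface}. For $T\in\T_{\rm reg}$, set
$$
E_T:=\norm{\Bz}_{L^2(\Sigma\cap\CP_T^*)}+h_T^2\norm{\nabla\times\Bu}_{L^\infty(\CP_T^*)},\qquad
F_T:=h_T^{-1}\norm{q}_{L^2(\Sigma\cap\CP_T^*)}+h_T\norm{\Bu}_{L^\infty(\CP_T^*)} .
$$
Let $\widetilde E_T$ be the sum of $E_{T'}$ over all $T'\in\T_{\rm reg}$ with $T'\subset\CP_T^*$.

\textbf{Step 1} (local averages). Let $T\in\T_{\rm reg}$, $x\in\overline T\cap\Sigma$ and $\rho\le\rho_T$. Lemma~\ref{lem:local} applies because $T$ is not of type (E1) or (E2). Put $D_T(x,\rho):=\Sigma\cap C_T(x,\rho)$. There are two cases.
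\begin{itemize}
\item If $\overline T\cap\Gamma=\emptyset$, this set consists of at most three rectangles with side lengths in $[\rho,2\rho]$, any two of which share a side.
\item If $\overline T\cap\Gamma\neq\emptyset$, then $\Sigma\cap Q(x,\rho)$ is a square centered at $x$, since $T$ is not of type (E3). Its plane differs from $\partial H$, since $t$ is generic. So $D_T(x,\rho)$ is this square, or its intersection with a half-plane whose closure contains $x$.
\end{itemize}
In both cases, $D_T(x,\rho)$ has area at least $\rho^2$ and Poincar\'e constant $\lesssim\rho$.

Define $g_x(x'):=q(x')-\int_{[x,x']}\Bu$, and let $m_T(x)$ be the mean of $g_x$ over $D_T(x,\rho_T)$. Clearly,
\begin{equation}\label{eq:mT}
|m_T(x)|\lesssim F_T .
\end{equation}
The set $C_T(x,\rho_T)$ is convex and has $x$ in its closure. Stokes' theorem for triangles with vertex $x$ gives
$|\nabla_\Sigma g_x|\lesssim|\Bz|+h_T\norm{\nabla\times\Bu}_{L^\infty(\CP_T^*)}$ on $D_T(x,\rho_T)$. Thus, $\norm{\nabla_\Sigma g_x}_{L^2(D_T(x,\rho_T))}\lesssim E_T$. By the Poincar\'e inequality,
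\begin{equation}\label{eq:sub}
\Bigl|m_T(x)-\frac1{|D|}\int_Dg_x\Bigr|\lesssim E_T\qquad\text{for all }D\subset D_T(x,\rho_T)\text{ with }|D|\gtrsim h_T^2 .
\end{equation}

\textbf{Step 2} (comparison along arcs). Let $x,x'\in\overline T\cap\Sigma$ with $|x-x'|_\infty\le\rho_T/2$. The set $D:=D_T(x,\rho_T/2)$ is contained in both $D_T(x,\rho_T)$ and $D_T(x',\rho_T)$. By Stokes' theorem in the closure of $C_T(x',\rho_T)$, we have $|g_{x'}-g_x-\int_{[x,x']}\Bu|\lesssim E_T$ on $D$. Together with \eqref{eq:sub}, this gives
\begin{equation}\label{eq:arc}
\Bigl|m_T(x')-m_T(x)-\int_{\ell}\Bu\Bigr|\lesssim E_T
\end{equation}
for $\ell=[x,x']$. By subdivision into boundedly many pieces, \eqref{eq:arc} holds for every polygonal arc $\ell\subset\overline T\cap\Sigma$ from $x$ to $x'$ with at most six segments, without restriction on $|x-x'|_\infty$.

\textbf{Step 3} (values at crossing points). Let $x$ be a point where a mesh edge $e$ meets $\Sigma$; it is not a vertex. We define $\widehat q(x)$ as follows.
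\begin{itemize}
\item If $x\in\Gamma$, then $\widehat q(x):=q(x)$.
\item If $x\notin\Gamma$ and $e$ is an edge of some element of $\T_{\rm reg}$, we select one such element $T'$ and set $\widehat q(x):=m_{T'}(x)$.
\item Otherwise, $\widehat q(x):=0$.
\end{itemize}
We claim that
\begin{equation}\label{eq:hat}
|\widehat q(x)-m_T(x)|\lesssim\widetilde E_T\qquad\text{for every }T\in\T_{\rm reg}\text{ with edge }e .
\end{equation}
If $x\notin\Gamma$, then $T$ and $T'$ have the same weights. Moreover, $D_T(x,\rho)=D_{T'}(x,\rho)$ for $\rho=\min\{\rho_T,\rho_{T'}\}$. So \eqref{eq:hat} follows from \eqref{eq:sub}.

If $x\in\Gamma$, then $D_T(x,\rho_T)$ is half of a square, cut off along a segment in $\Gamma$ through $x$. By Lemma~\ref{lem:surface}(i), the function $g_x-q(x)$ vanishes on this segment. Extend it by zero to the other half and apply the Poincar\'e inequality on the square. This gives $\norm{g_x-q(x)}_{L^2(D_T(x,\rho_T))}\lesssim h_TE_T$, and hence \eqref{eq:hat}. In this case, the same value $\widehat q(x)$ is close to the averages on both sides of the interface, and each error involves only its own side.

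\textbf{Step 4} (definition of $\Bv$). If the oriented edge $e$ does not meet $Q$, set $v_e:=0$. Otherwise, $e\cap Q$ is a segment from a point $x_-$ to a point $x_+$, and we set
$$
v_e:=\int_{e\cap Q}\Bu+\widehat q(x_-)-\widehat q(x_+),
$$
where a term $\widehat q(x_\pm)$ is omitted if $x_\pm\notin\Sigma$. For $e\subset\partial\Omega$, we have $v_e=0$ by Lemma~\ref{lem:surface}(ii). Hence, $\Bv:=\sum_ev_e\Psi_e$ belongs to $\BX_h$. It agrees with $\Bu$ on all elements with $\overline T\subset Q$.

\textbf{Step 5} (the estimate). Let $T\in\T_{\rm reg}$. By \eqref{eq:mT} and \eqref{eq:hat}, its edges satisfy $|v_e|\lesssim F_T+\widetilde E_T$. Let $f$ be a face of $T$. If $\partial f\cap Q=\emptyset$, then $\int_{\partial f}\Bv=0$. Otherwise, the oriented boundary of the convex polygon $f\cap Q$ consists of $\partial f\cap Q$ and at most three arcs $\ell_j\subset\overline T\cap\Sigma$. Each arc has at most six segments. It leads from a point $x_j$, where $\partial f$ leaves $Q$, to the next point $x_j'$, where $\partial f$ enters $Q$. By Stokes' theorem,
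$$
\int_{\partial f}\Bv=\int_{f\cap Q}(\nabla\times\Bu)\cdot\mathbf n+\sum_j\Bigl(\widehat q(x_j')-\widehat q(x_j)-\int_{\ell_j}\Bu\Bigr).
$$
From \eqref{eq:arc} and \eqref{eq:hat}, we get $|\int_{\partial f}\Bv|\lesssim\widetilde E_T$. Now \eqref{eq:scaling} and Assumption~\ref{as:mesh}(ii) yield
$$
h_T\en{\Bv}_T^2\lesssim\alpha_T\widetilde E_T^2+\beta_Th_T^2(F_T^2+\widetilde E_T^2)\lesssim\alpha_T\widetilde E_T^2+\beta_Th_T^2F_T^2 .
$$
The weights are constant on $\CP_T^*$, the patches have bounded overlap, and they consist of elements of $\T_{\rm lay}$. Summation and \eqref{eq:inverse} therefore give
$$
\sum_{T\in\T_{\rm reg}}h_T\en{\Bv}_T^2\lesssim\int_{\Sigma\cap\Omega}\bigl(\alpha|\Bz|^2+\beta|q|^2\bigr)+\sum_{T\in\T_{\rm reg}}\ \sum_{T'\subset\CP_T^*}h_T\en{\Bu}_{T'}^2 .
$$
In the last sum, $h_T\le\delta$ and $h_{T'}\le\gamma\delta$, so $h_T\le\gamma\delta^2/h_{T'}$. With Lemma~\ref{lem:surface}(iii), this proves \eqref{eq:cutoff}.
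\end{proof}

\section{Low-dimensional approximation of discrete $\boldsymbol{\mathcal L}$-harmonic functions}\label{sec:low}
Let $\BX_{\rm loc}\subset\BX_h$ be the span of the basis functions whose edges meet $B_{(1+\zeta)R}$. The discrete $\boldsymbol{\mathcal L}$-harmonic functions on this box form the space
$$
\CH_h:=\{\Bu\in\BX_h\colon a(\Bu,\Bv)=0\text{ for all }\Bv\in\BX_{\rm loc}\}.
$$
We measure them in the seminorm $\en{\Bu}_{B_R}^2:=\sum_{T\subset B_R}\en{\Bu}_T^2$.

\subsection{The Saint-Venant-type inequality}
Since $a$ has no sign, we pass to a Hermitian system and add an imaginary shift. For pairs $\BU=(\Bu_1,\Bu_2)$ and $\BV=(\Bv_1,\Bv_2)$ in $\BX_h^2$, equipped with the product energy norm, let
$$
\mathbf a(\BU,\BV):=a(\Bu_1,\Bv_2)+\overline{a(\Bv_1,\Bu_2)} .
$$
Each element contribution $\mathbf a_T$ is Hermitian and satisfies $|\mathbf a_T(\BU,\BV)|\le\en{\BU}_T\en{\BV}_T$. For $\xi\in\C$ with $|\xi|\le1$, we call $\BU$ \emph{$\xi$-harmonic} if
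\begin{equation}\label{eq:xi}
\mathbf a(\BU,\BV)-\xi\,(\BU,\BV)=0\qquad\text{for all }\BV\in\BX_{\rm loc}^2 .
\end{equation}

The set $J_T:=\{|x-y|_\infty\colon x\in\CP_T\}$ is an interval with $0<|J_T|\lesssim h_T$. We have $T\in\T_{\rm lay}$ if and only if $t\in J_T$. A smoothed version of the energy inside $Q(y,t)$ is
$$
W_t(\BU):=\sum_{T\in\T_h}\frac{|J_T\cap(-\infty,t)|}{|J_T|}\,\en{\BU}_T^2 .
$$
It is Lipschitz and nondecreasing in $t$, and its derivative satisfies, for almost every $t$,
\begin{equation}\label{eq:Wprime}
W_t'(\BU)\gtrsim\sum_{T\in\T_{\rm lay}}h_T^{-1}\en{\BU}_T^2 .
\end{equation}
For $T\subset B_R$, we have $\min J_T\le t_0-w$ and $|J_T|\lesssim R\lesssim w$. Hence,
\begin{equation}\label{eq:Wends}
\en{\BU}_{B_R}^2\lesssim W_{t_0}(\BU),\qquad W_{t_1}(\BU)\le\en{\BU}^2 .
\end{equation}

\begin{lemma}\label{lem:SV}
For almost every $t\in I$, every $\xi$-harmonic $\BU\in\BY_t^2$ satisfies
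$$
|\operatorname{Im}\xi|\,W_t(\BU)\lesssim\delta\,W_t'(\BU).
$$
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cutoff} to both components of $\BU$, and use the resulting pair $\BV\in\BX_{\rm loc}^2$ in \eqref{eq:xi}. An element that is not cut lies either inside $Q=Q(y,t)$, where $\BV=\BU$, or outside, where $\BV=0$. On exceptional elements, $\BU=0$. Since $\mathbf a_T(\BU,\BU)$ is real, taking imaginary parts gives
$$
|\operatorname{Im}\xi|\sum_{\overline T\subset Q}\en{\BU}_T^2\le2\sum_{T\in\T_{\rm reg}}\en{\BU}_T\en{\BV}_T\lesssim\delta\sum_{T\in\T_{\rm lay}}h_T^{-1}\en{\BU}_T^2 ,
$$
where we used the Cauchy--Schwarz inequality and \eqref{eq:cutoff}. All other elements that contribute to $W_t(\BU)$ belong to $\T_{\rm lay}$. By (E1), $\BU$ vanishes on those with $h_T>\delta$. Their contribution is thus at most $\delta\sum_{T\in\T_{\rm lay}}h_T^{-1}\en{\BU}_T^2$. The claim follows from \eqref{eq:Wprime}.
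\end{proof}

\subsection{Low-dimensional approximation in $\CH_h$}
The space $\BY_t$ changes with $t$, so Lemma~\ref{lem:SV} cannot be integrated for a single function. Following \cite{LW}, we integrate it for a Gram determinant.

\begin{lemma}\label{lem:det}
Let $\BU_1,\dots,\BU_n$ be $\xi$-harmonic, and let $\mathbf G$ be their Gram matrix with respect to $\en{\cdot}_{B_R}$. With $C,c>0$ depending only on $\gamma$ and $\zeta$,
$$
\det\mathbf G\le C^n\exp\bigl(-c\,|\operatorname{Im}\xi|\,k\,(n-16\overline M)\bigr)\prod_{i=1}^n\en{\BU_i}^2 .
$$
\end{lemma}

\begin{proof}
Let $\mathbf G_t$ be the Gram matrix with respect to $W_t$. By \eqref{eq:Wends} and Hadamard's inequality,
$$
\det\mathbf G\le C^n\det\mathbf G_{t_0},\qquad\det\mathbf G_{t_1}\le\prod_i\en{\BU_i}^2 .
$$
We may assume that $\det\mathbf G_{t_0}>0$. Then $\ln\det\mathbf G_t$ is Lipschitz on $I$. Its derivative is $\operatorname{tr}(\mathbf G_t^{-1}\mathbf G_t')=\sum_iW_t'(\boldsymbol\Phi_i)$, for any $W_t$-orthonormal basis $(\boldsymbol\Phi_i)$ of the span of the $\BU_i$. The codimension of $\BY_t^2$ is at most $16M(t)$. We can therefore choose the basis with at least $n-16M(t)$ members in $\BY_t^2$. Lemma~\ref{lem:SV} applies to these members, and the others contribute nonnegative terms. Thus,
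$$
\frac{d}{dt}\ln\det\mathbf G_t\ge c\,\frac{|\operatorname{Im}\xi|}{\delta}\,\bigl(n-16M(t)\bigr)\qquad\text{for a.e.\ }t\in I .
$$
Integration over $I$, whose length is $w=k\delta$, completes the proof.
\end{proof}

Lemma~\ref{lem:det} gives no decay at $\xi=0$. We recover it there by averaging over a circle.

\begin{theorem}\label{th:local}
Let Assumption~\ref{as:mesh} hold and let $\theta\in(0,1]$. There is a subspace $\CH_h'\subset\CH_h$ of codimension at most
$C\bigl(k^2+\fa(B_R)k+\fl(B_R)\bigr)+\fn(\theta)$ in $\CH_h$ such that
$$
\en{\Bu}_{B_R}\le Ce^{-b\theta k}\en{\Bu}\qquad\text{for all }\Bu\in\CH_h' .
$$
The constants $C,b>0$ depend only on $\gamma$ and $\zeta$.
\end{theorem}

\begin{proof}
\textbf{Step 1} (holomorphic deformation). The form $\mathbf a$ is represented by the self-adjoint operator $\mathbb A(\Bu_1,\Bu_2)=(\mathcal A^*\Bu_2,\mathcal A\Bu_1)$. Let $\mathbf Z$ be the span of its eigenvectors with eigenvalues of modulus at least $\theta$. Let $\CH_\theta$ consist of those $\Bu\in\CH_h$ that are orthogonal to all eigenvectors of $\mathcal A^*\mathcal A$ with eigenvalues less than $\theta^2$. Its codimension in $\CH_h$ is at most $\fn(\theta)$.

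Since $\mathbb A^2=\operatorname{diag}(\mathcal A^*\mathcal A,\mathcal A\mathcal A^*)$, the pair $(\Bu,0)$ belongs to $\mathbf Z$ for every $\Bu\in\CH_\theta$. Hence,
$$
\BU(\xi):=\bigl(\mathrm{Id}-\xi(\mathbb A|_{\mathbf Z})^{-1}\bigr)^{-1}(\Bu,0)
$$
is holomorphic for $|\xi|<\theta$, and $\en{\BU(\xi)}\le2\en{\Bu}$ for $|\xi|\le\theta/2$. Furthermore, $(\mathbb A-\xi)\BU(\xi)=(0,\mathcal A\Bu)$ is orthogonal to $\BX_{\rm loc}^2$. This means that $\BU(\xi)$ is $\xi$-harmonic.

\textbf{Step 2} (averaging). Let $n:=\lceil32\overline M\rceil$. If $\dim\CH_\theta<n$, take $\CH_h'=\{0\}$. Otherwise, let $s_1^2\ge s_2^2\ge\dots$ be the eigenvalues of the quadratic form $\en{\cdot}_{B_R}^2$ on $\CH_\theta$ with respect to the energy norm, with orthonormal eigenvectors $\Bu_1,\Bu_2,\dots$. Deform the first $n$ of them as in Step~1. Let $\mathbf G(\xi)$ be the Gram matrix of $\BU_1(\xi),\dots,\BU_n(\xi)$ with respect to $\en{\cdot}_{B_R}$.

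By the Cauchy--Binet formula, $\det\mathbf G(\xi)$ is a finite sum of squared moduli of holomorphic functions. Its logarithm is therefore subharmonic, or identically $-\infty$. The mean of $|\operatorname{Im}\xi|$ over the circle $|\xi|=\theta/2$ is $\theta/\pi$, and $n-16\overline M\ge n/2$. Lemma~\ref{lem:det} gives
$$
2n\ln s_n\le\ln\det\mathbf G(0)\le\frac1{2\pi}\int_0^{2\pi}\ln\det\mathbf G\bigl(\tfrac\theta2e^{i\phi}\bigr)\,d\phi\le n\ln(4C)-\frac{c\,\theta kn}{2\pi}.
$$
Thus, $s_n\lesssim e^{-b\theta k}$ with $b=c/(4\pi)$. Let $\CH_h'$ be the orthogonal complement of $\Bu_1,\dots,\Bu_{n-1}$ in $\CH_\theta$. In both cases, the codimension in $\CH_h$ is less than $n+\fn(\theta)$, and Lemma~\ref{lem:count} bounds $n$.
\end{proof}

\section{Proof of main results}\label{sec:proof}
We first translate Theorem~\ref{th:local} into a statement on a single block.

\begin{lemma}\label{lem:block}
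Under the assumptions of Theorem~\ref{th:main}, let $(\tau,\sigma)$ be $\eta$-admissible. There is a matrix $\mathbf M_{\tau\sigma}$ whose rank obeys \eqref{eq:rank} such that
$$
\norm{(\BD^{1/2}\BA^{-1}\BD^{1/2})|_{\tau\times\sigma}-\mathbf M_{\tau\sigma}}_2\lesssim\theta_0^{-1}e^{-b\theta k}.
$$
\end{lemma}

\begin{proof}
The matrix $\BA^H$ belongs to the coefficients $\nu^H,\kappa^H$, which have the same weights and stability parameters. We may therefore assume that $B_{\tau\sigma}=B_{R_\tau}=:B_R$. By admissibility, the distance of the two boxes in the maximum norm is at least $R/\eta$. For $\zeta:=1/(1+\eta)$, the box $B_{(1+\zeta)R}$ is thus disjoint from $\overline{B_{R_\sigma}}$.

Let $\mathbf b\in\C^N$ be supported in $\sigma$. Put $\mathbf x:=\BA^{-1}\mathbf b$ and $\Bu:=\sum_i\mathbf x_i\Psi_i$. Then $a(\Bu,\Psi_i)=\mathbf b_i$ for all $i$, so $\Bu\in\CH_h$. Multiplying the first relation in \eqref{eq:scaling} by $\beta_T$ and summing over elements gives
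$$
\norm{(\BD^{1/2}\mathbf x)|_\tau}_2\lesssim\en{\Bu}_{B_R},\qquad\norm{\BD^{1/2}\mathbf c}_2\lesssim\en{\Bv}\quad\text{for all }\Bv=\sum_i\mathbf c_i\Psi_i .
$$
Since $a(\Bu,\Bv)=\mathbf c^H\mathbf b$, the second estimate and the definition of $\theta_0$ imply $\en{\Bu}\lesssim\theta_0^{-1}\norm{\BD^{-1/2}\mathbf b}_2$. Whenever $\Bu\in\CH_h'$, Theorem~\ref{th:local} now yields
$$
\norm{(\BD^{1/2}\BA^{-1}\mathbf b)|_\tau}_2\lesssim\theta_0^{-1}e^{-b\theta k}\norm{\BD^{-1/2}\mathbf b}_2 .
$$
The vectors $\BD^{-1/2}\mathbf b$ with $\Bu\in\CH_h'$ form a subspace of $\C^\sigma$ whose codimension obeys \eqref{eq:rank}. Let $\mathbf M_{\tau\sigma}$ be the scaled block composed with the orthogonal projection onto the orthogonal complement of this subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\BD^{1/2}\mathbf B_\CH\BD^{1/2}$ equal $\mathbf M_{\tau\sigma}$ on each block of $P_{\rm far}$, and let $\mathbf B_\CH=\BA^{-1}$ on the other blocks. The clusters on one level of $\mathbb T_{\mathcal I}$ are disjoint. Each is the row cluster of at most $C_{\rm sp}$ blocks and the column cluster of at most $C_{\rm sp}$ blocks. By the Cauchy--Schwarz inequality, the part of the error on one level has norm at most $C_{\rm sp}$ times the largest norm of its blocks. The root is not admissible, so summing over the remaining levels and using Lemma~\ref{lem:block} gives \eqref{eq:error}.
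\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
All constants in this proof are absolute.

\textbf{Step 1} (the domain). Let $d:=1/(2m_1+3)$. From the square $(0,1)^2$, remove the rectangles $[\frac38,\frac58]\times[(2j-1)d,2jd]$, $j=1,\dots,m_1+1$. They enclose $m_1$ channels of length $1/4$. Remove also $m_2$ disjoint closed axis-parallel squares in $(\frac34,1)\times(0,1)$, with rational corners and total perimeter at most $1$. Call the remaining domain $\Omega'$, and put $\Omega:=\Omega'\times(0,4)$. The bounds on area and length hold.

We use the standard subdivision into tetrahedra of fine cubic grids that fit $\Omega$. Let $\tau$ and $\sigma$ consist of the indices of the basis functions whose supports meet $\Omega'\times(0,1)$ and $\Omega'\times(3,4)$, respectively. For small $h$, this pair is $1$-admissible, with boxes of side length $1+h$.

\textbf{Step 2} (modes of the cross-section). Consider the functions $\sin(4\pi ix_1)\sin(4\pi jx_2)$ on $(0,\frac14)^2$, with integers $1\le i,j\le2k$, and the functions $\sin(4\pi j(x_1-\frac38))$ on each channel, with $1\le j\le k$. Extended by zero, they span a subspace of $H^1(\Omega')$ of dimension $4k^2+m_1k$. On it, the Rayleigh quotient is at most $\Lambda k^2$, where $\Lambda:=128\pi^2$. Hence, the Neumann Laplacian of $\Omega'$ has at least $k^2+m_1k$ eigenvalues in $(0,\Lambda k^2]$.

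Take the rotated gradients of the corresponding eigenfunctions. Add $m_2$ orthonormal gradients of harmonic functions that are constant on each component of $\partial\Omega'$. After normalization, we obtain $n:=k^2+m_1k+m_2$ fields $\mathbf e_j\in\mathbf H_0(\operatorname{curl},\Omega')$, orthonormal in $\mathbf L^2(\Omega')$, with
$$
\operatorname{div}\mathbf e_j=0,\qquad\operatorname{curl}\operatorname{curl}\mathbf e_j=\lambda_j\mathbf e_j,\qquad0\le\lambda_j\le\Lambda k^2 .
$$

\textbf{Step 3} (stability). Choose $\kappa:=2\Lambda k^2(1+3i\theta)$. The singular values of $\mathcal A$ are $|\lambda-\kappa|/(\lambda+|\kappa|)$, with discrete eigenvalues $\lambda\ge0$. They are at least $\sin(\frac12\arctan3\theta)\ge\theta$.

For $\theta=1/3$, we may instead choose $\kappa=1/4$. By separation of variables \cite{CD}, the positive Maxwell eigenvalues of $\Omega$ are at least $\pi^2/16>1/2$. The positive edge element eigenvalues converge to them without spurious values \cite{Boffi}. So they exceed $1/2$ for small $h$, and $\theta_0\ge1/3$.

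In both cases, Assumption~\ref{as:mesh} holds for small $h$, and the Galerkin solutions converge as $h\to0$.

\textbf{Step 4} (the continuous block). For $\mathbf F=g(x_3)(\mathbf e_j,0)$, the solution of \eqref{eq:pde} is $\mathbf E=f(x_3)(\mathbf e_j,0)$, where
$$
-f''+p_j^2f=g,\qquad f(0)=f(4)=0,\qquad p_j^2=\lambda_j-\kappa,\quad\operatorname{Re}p_j\ge0 .
$$
For $x<x'$, the Green's function is $\sinh(p_jx)\sinh(p_j(4-x'))/(p_j\sinh4p_j)$, understood as a limit if $p_j=0$. The map $g\mapsto f$ from $L^2(3,4)$ to $L^2(0,1)$ therefore has norm
$$
\frac{\norm{\sinh(p_j\,\cdot)}^2_{L^2(0,1)}}{|p_j\sinh4p_j|}\gtrsim\frac{e^{-4\operatorname{Re}p_j}}{1+|p_j|}.
$$
Here, we used that the numerator is $\gtrsim\min\{1,|p_j|^2\}$ and that $|\sinh4p_j|\lesssim\min\{1,|p_j|\}e^{4\operatorname{Re}p_j}$.

For the complex value of $\kappa$, we have $\beta\sim k^2$, $|p_j|\sim|\operatorname{Im}p_j|\sim k$, and $\operatorname{Re}p_j=|\operatorname{Im}\kappa|/(2|\operatorname{Im}p_j|)\lesssim\theta k$. For $\kappa=1/4$, we have $|p_j|\lesssim k$. Choose a maximizing $g=g_j$ for each $j$, and recall that $k\ge1/\theta$. By the orthogonality of the $\mathbf e_j$, we obtain in both cases an $n$-dimensional space of right-hand sides supported in $\Omega'\times(3,4)$ on which
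\begin{equation}\label{eq:lower}
\beta\norm{\mathbf E}_{L^2(\Omega'\times(0,1))}\gtrsim\theta^{-1}e^{-C\theta k}\norm{\mathbf F}_{L^2(\Omega)} .
\end{equation}

\textbf{Step 5} (the discrete block). This space is finite-dimensional, so \eqref{eq:lower} also holds for the Galerkin solutions $\mathbf E_h$ once $h$ is small. The load vector $\mathbf b_i=\int_\Omega\mathbf F\cdot\Psi_i$ is supported in $\sigma$. Each element carries at most six basis functions, and hence
$$
\norm{\BD^{-1/2}\mathbf b}_2\lesssim\beta^{-1/2}\norm{\mathbf F}_{L^2(\Omega)},\qquad
\norm{(\BD^{1/2}\BA^{-1}\mathbf b)|_\tau}_2\gtrsim\beta^{1/2}\norm{\mathbf E_h}_{L^2(\Omega'\times(0,1))} .
$$
By \eqref{eq:lower}, the map $\mathbf F\mapsto\mathbf b$ is injective on this space, and the $n$-th singular value of $(\BD^{1/2}\BA^{-1}\BD^{1/2})|_{\tau\times\sigma}$ is $\gtrsim\theta^{-1}e^{-C\theta k}$. This singular value is the distance to the matrices of rank less than $n$.
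\end{proof}

\begin{thebibliography}{99}
\bibitem{Beb} M.~Bebendorf, Low-rank approximation of elliptic boundary value problems with high-contrast coefficients, SIAM J. Math. Anal. 48 (2016); arXiv:1410.3717.
\bibitem{BH} M.~Bebendorf and W.~Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003), 1--28.
\bibitem{BO} M.~Bebendorf and J.~Ostrowski, Parallel hierarchical matrix preconditioners for the curl-curl operator, J. Comput. Math. 27 (2009), 624--641.
\bibitem{Boffi} D.~Boffi, Finite element approximation of eigenvalue problems, Acta Numer. 19 (2010), 1--120.
\bibitem{BDNT} N.~Bootland, V.~Dolean, F.~Nataf and P.-H.~Tournier, A robust and adaptive GenEO-type domain decomposition preconditioner for $H(\mathbf{curl})$ problems in three-dimensional general topologies, arXiv:2311.18783.
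\bibitem{Boerm} S.~B\"orm, \emph{Efficient Numerical Methods for Non-local Operators}, EMS, 2010.
\bibitem{BD} T.~Buchholz and J.~D\"orner, A discrete Saint-Venant principle for finite element discretizations of elliptic problems, arXiv:2604.22426.
\bibitem{CD} M.~Costabel and M.~Dauge, Maxwell eigenmodes in product domains, arXiv:1809.01509.
\bibitem{FMP22} M.~Faustmann, J.~M.~Melenk and M.~Parvizi, $\mathcal H$-matrix approximability of inverses of FEM matrices for the time-harmonic Maxwell equations, Adv. Comput. Math. 48 (2022); arXiv:2103.14981.
\bibitem{FMP15} M.~Faustmann, J.~M.~Melenk and D.~Praetorius, $\mathcal H$-matrix approximability of the inverses of FEM matrices, Numer. Math. 131 (2015), 615--642.
\bibitem{Hackbusch} W.~Hackbusch, \emph{Hierarchical Matrices: Algorithms and Analysis}, Springer, 2015.
\bibitem{HMP} M.~Hauck, C.~Ma and D.~Peterseim, Local approximation of $A$-harmonic functions and the super-localization conjecture, arXiv:2610.25230.
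\bibitem{Hiptmair} R.~Hiptmair, Finite elements in computational electromagnetism, Acta Numer. 11 (2002), 237--339.
\bibitem{Jin} K.~Jin, Local approximation widths for elliptic equations with measurable coefficients, manuscript, 2026, as cited in \cite{HMP}.
\bibitem{LW} P.~Li and J.~Wang, Counting dimensions of $L$-harmonic functions, Ann. of Math. 152 (2000), 645--658.
\bibitem{Ma} C.~Ma, A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs, Found. Comput. Math. 26 (2026), 1699--1758.
\bibitem{MZ} C.~Ma and Y.~Zhang, Multiscale model reduction and two-level Schwarz preconditioner for $H(\mathrm{curl})$ elliptic problems, arXiv:2506.07381.
\bibitem{Monk} P.~Monk, \emph{Finite Element Methods for Maxwell's Equations}, Oxford University Press, 2003.
\bibitem{Toupin} R.~A.~Toupin, Saint-Venant's principle, Arch. Rational Mech. Anal. 18 (1965), 83--96.
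\end{thebibliography}
\end{document}
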